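# Improving with Experience among Arbitrary Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point robot travels back and forth between a start point and a wall. The obstacles are unknown, disjoint convex polygons of any shape and orientation. Each contains a disc of diameter 1, all lie in front of the wall, and the robot learns an obstacle's shape by touching it.

We show that there is a deterministic strategy whose first $k$ trips have average length $\tilde O(\sqrt{L/k})$ times the shortest path length $L$, simultaneously for all $k\le L$. The hidden factor is polylogarithmic in a known bound on the radius of the scene. Up to this factor, no deterministic strategy does better in terms of $L$ and $k$. When $L$ is comparable to the distance $n$ to the wall, this is the rate $\sqrt{n/k}$ that Blum and Chalasani obtained for axis-parallel rectangles. The result comes from an optimal tradeoff between the effort of a search and the quality of the path it finds.

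## 1 Introduction

A robot has to cross a timber yard many times a day. Beams and stacks of every size lie at every angle, and there is no map. Surveying the yard would reveal the best route, but at the price of a great many crossings. How quickly can the robot's trips improve?

Blum and Chalasani [6] answered this for axis-parallel rectangles. If the target is at distance $n$, the best deterministic competitive ratio over $k\le n$ trips is $\Theta(\sqrt{n/k})$. They asked whether their results, and the fence structure behind them, extend to more general scenes. They named convex obstacles as a goal and rotated rectangles as a first step.

Their algorithm depends on the robot being able to move parallel to the wall cheaply without losing ground. One advancing front then summarizes all that it knows. Rotated obstacles destroy this property. They form barriers that curve and fold, corridors that fan out, and regions that are much harder to enter than to leave. The shortest path may begin by heading away from the wall. We show that the same rate of improvement survives, once the size of the problem is measured by the shortest path length.

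### 1.1 Results and measures

We use the cumulative measure of [6]: the total length of the first $k$ trips, divided by $kL$. The scene lies within a known distance $D$ of the start, and $\tilde O$ hides a fixed power of $\log D$. Section 2 states the model.

**Theorem 1 (Search-quality tradeoff).** *Given $\ell\ge n$ and $1\le\rho\le\sqrt\ell$, a deterministic robot can walk a distance $\tilde O(\ell^2/\rho)$ so that, if $L\le \ell$, the set it has walked contains a path to the wall of length $\tilde O(\rho\ell)$.*

**Theorem 2 ($k$ trips).** *There is a deterministic strategy, given neither $L$ nor $k$, whose cumulative ratio is $\tilde O(1+\sqrt{L/k})$ for every $k\ge1$.*

Theorem 3 gives a matching lower bound, already for $L=\Theta(n)$. Section 8 treats travel between two points in a room, from the second trip on.

Our bounds are in terms of $L$, so they do not imply those of [6] when $L\gg n$. The deterministic strategy is obtained from an explicit randomized one by a game argument, and we claim nothing about its computation time. We have not tried to keep the power of the logarithm small.

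### 1.2 Main ideas and the basic strategy

The search is made of *probes*. A probe travels in a fixed direction and passes each obstacle on a random side, in such a way that its sideways position is a martingale. It leaves a rectangle of width $w$ and length $P$ at cost about $P\sqrt w$, and it need not know how the rectangle is tilted. We take $w\approx\rho^2$. From each $w\times w$ square that the robot reaches, it sends out probes with a random budget. Long budgets are rare, as tall towers are in a skip list [12].

Near each reached point and at each scale, the probes do one of two things. They may spread out into a connected set whose convex hull surrounds the point, which we call an *anchor*. Otherwise they all fail to cross some long line, which we call a *fence*. A fence is a certificate: no short path crosses it by a wide margin. Hence the shortest path runs almost straight wherever it has no anchors. This lets us join the anchors along it into a route that is longer by a factor $\tilde O(\rho)$.

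Some regions are never reached. We show that they are essentially convex, and that the shortest path can be rerouted around them for the purpose of the analysis.

### 1.3 Related work

For one trip among axis-parallel rectangles, Papadimitriou and Yannakakis [11] proved a deterministic lower bound of $\Omega(\sqrt n)$, and Blum, Raghavan and Schieber [7] matched it. Berman et al. [4] showed that randomization does better. For convex obstacles, Berman and Karpinski [3] gave a randomized one-trip ratio of $O(n^{3/4})$. We know of no earlier bound for convex obstacles that improves with $k$, other than by exhaustive exploration.

Our lower bound applies the deletion argument of [6, 11] to concentric rings, a type of scene used in [7]. Martingale walks along the segments of a planar arrangement appear in the work of Kenyon and Sheffield [9] on dimers. We use the acyclicity theorem of Guibas and Yao [8] and a task system algorithm of Bubeck, Cohen, Lee and Lee [5]. The derandomization follows Ben-David et al. [2].

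## 2 The model

The start $s$ is the origin and the wall is the line $x=n$, where $n\ge2$. The obstacles are pairwise disjoint closed convex polygons with rational vertices. Each contains a disc of diameter 1, lies in $\{x<n\}$, and lies within a known distance $D\ge n$ of $s$. There are therefore $O(D^2)$ obstacles, of total perimeter $O(D^2)$. In particular $L=O(D^2)$, and we may assume $\ell=O(D^2)$.

A path is *free* if it avoids the interiors of the obstacles. The robot knows its position, and it is told the whole polygon when it touches an obstacle.

All our probability estimates hold against an *adaptive* adversary, which may decide on each obstacle at the moment the robot first touches it.

**Conventions.** We write $A\lesssim B$ for $A=O(B)$, and $B(p,r)$ for a closed disc. Let $\lambda$ be a power of two of size $C\log D$, for a large constant $C$, and let $\kappa=\lambda^{100}$. The scales $\ell,w,W,P,T$ are powers of two. Given an *axis* through a point $p$, the $(A,B)$*-frame* at $p$ is the rectangle $|x|\le A$, $|y|\le B$, in coordinates centered at $p$ with $x$ along the axis.

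## 3 A Lower Bound for $k$ Trips

**Theorem 3.** *For every deterministic strategy and all $k\le n$, there is a scene with $L,D=\Theta(n)$ on which the cumulative ratio is $\Omega(\sqrt{n/k})$.*

**Proof.** Put $m=\lceil2\sqrt{nk}\rceil$ and $h=n/m$. We may assume that $h$ exceeds a large constant, since otherwise the empty scene will do.

For $0\le j<n/20$, draw a regular $m$-gon about $s$ with circumradius $n/4+5j$, turned through the angle $j\pi/m$. Along the inside of each side place a rectangle of width 1 that stops 1 short of both ends. Enlarge it slightly to make its vertices rational. Since $m\ge2\sqrt n$, each ring lies within distance 2 of its circumcircle, so the rings are disjoint.

The gaps of consecutive rings are $\Omega(h)$ apart. Every trip therefore costs more than $cnh$, for a constant $c>0$. For the same reason, a path of length $h$ touches $O(1)$ obstacles.

Run the strategy for a distance $cknh$, and delete the obstacles it has not touched. It behaves identically in the new scene up to that moment, so its $k$ trips cost at least $cknh$. Only $O(kn)$ obstacles remain. Some ray from $s$ meets $O(kn/m)$ of them, and each can be rounded at cost $O(h)$. Thus $L=O(n+kh^2)=O(n)$, and the ratio is $\Omega(h)$. ∎

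## 4 Preliminaries: Probes and Stars

### 4.1 Probes

Fix one of the four coordinate directions and call it *up*. A probe repeats three steps.

1. Move up until about to enter an obstacle, at a point $p$.
2. Move along its lower boundary, with the $x$-coordinate performing a Brownian motion, until reaching an end $p'$ of that boundary.
3. Go round this end and back along the upper boundary, until the $x$-coordinate is midway between those of $p$ and $p'$.

The lower boundary is convex and the upper one is concave. So if the obstacle has vertical thickness $t$ at $p$, step 3 ends at least $t/2$ above the midpoint of $pp'$.

The *length* of a probe is the length of the set it visits. The robot can simulate the Brownian motion and then walk this set at a cost proportional to its length.

The probe's *proxy* is the following point. In step 2 it is midway between $p$ and the probe. It then waits, and jumps vertically upward to the next point of impact. Its $x$-coordinate is a continuous martingale.

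Write $O\prec O'$ if some vertical line meets the interiors of both obstacles, with $O$ lower. For disjoint convex sets this relation has no cycles [8]. Successive obstacles of a probe are related by $\prec$, so none is met twice.

**Lemma 4 (Survival).** *Let a probe start at $z$ in a rectangle $F$. Let $f$ be affine and nondecreasing upward, with $f(z)>0$, and put $M=\max_Ff$. With probability at least $(f(z)/M)^2$, the probe reaches $\partial F$ while $f$ stays positive.*

**Proof.** Give the probe the value $f(p)$ at each impact $p$. Its value becomes $0$ when it reaches $f=0$, and $M$ when it reaches $\partial F$, whichever comes first.

Let $\varphi$ be the value at an impact. Let $Z$ be the value of $f$ when step 2 ends or one of these two events interrupts it. By convexity, $\mathbb EZ\ge\varphi$. If $Z>0$, concavity keeps $f$ positive in step 3, and the next value $V$ is at least $(\varphi+Z)/2$. In every case $V^2\ge\varphi Z$, so $\mathbb EV^2\ge\varphi^2$. The squared value is a submartingale, and the lemma follows. ∎

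**Lemma 5 (Cost).** *Let $F$ have sides $1\le W\le P$, and let up make an angle of at least $45^\circ$ with the long side. A probe started in $F$ has expected length $O(P\sqrt W\log D)$ until it leaves $F$.*

**Proof.** A bounded vertical shear puts $F$ in a box of width $O(P)$ and height $O(W)$, and preserves vertical thicknesses. Stop the proxy when the probe leaves $F$. The proxy stays in $F$, and it is a martingale $\mathbf M$ plus a nondecreasing vertical drift. If $A$ is the total drift, then $\mathbb EA\lesssim W$, and $\mathbf M$ has expected quadratic variation $O(P^2)$.

At the $i$th obstacle, let $t_i$ be the thickness at impact, $m_i$ the diameter of the range of $\mathbf M$, and $d_i$ the greatest distance from the impact reached in step 2. Each completed obstacle contributes $t_i/2$ to $A$. With Doob's inequality this gives
$$\mathbb E\sum\min(t_i,1)\lesssim W,\qquad \mathbb E\sum m_i^2\lesssim P^2 .$$
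A convex arc has length comparable to its diameter, so the probe has length $O(P+A+\sum d_i)$.

Put $\mu=P/\sqrt W\ge 1$. Each $d_i$ is at most twice the sum of $m_i$ and the drift at that obstacle. So the terms with $d_i\ge\mu/10$ have expected number $O(W)$ and expected sum $O(P\sqrt W)$.

For the other terms, consider one obstacle, and let $d$ be the value of $d_i$ if step 2 is not interrupted. We claim that
$$\mathbb E\min(d,\mu)\lesssim \mu\log D\,\big(\min(t,1)+\Pr[d\ge\mu/10]\big)+\mu D^{-3}.\tag{1}$$
Only the last obstacle can be interrupted, so summing (1) proves the lemma.

Let the obstacle have horizontal extent $h$. Let the horizontally nearer end of its lower boundary be at horizontal distance $\alpha$, and Euclidean distance $\delta$, from the impact. Thickness is a concave function with maximum at least 1, so $t\ge\alpha/h$.

Let $\Theta\alpha$ be the greatest horizontal distance from the near end reached in step 2. Then $\Pr[\Theta\ge\theta]=1/\theta$ for $1\le\theta\le h/\alpha$. By convexity, the boundary point with parameter $\theta\ge1$ is at distance between $\theta(\delta-t)$ and $\theta(\delta+t)$ from the near end. Between the near end and the impact, the boundary sags by at most $2t$. Hence $d\lesssim\Theta(\delta+t)$. With $u=\min(1,(\delta+t)/\mu)$ we obtain
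$$\mathbb E\min(d,\mu)\lesssim\mu u(1+\log(1/u))\lesssim\mu(u\log D+D^{-3}).$$

It remains to bound $u$. If $\delta\le20\mu t$, then $u\lesssim\min(t,1)$. If $\delta\ge\mu/10$, then $d\ge\mu/10$ with probability at least $1/2$. Otherwise $\theta=4\mu/\delta$ is at most $1/t\le h/\alpha$. It is reached with probability $1/\theta\gtrsim u$, and then $d\ge\mu$. This proves (1). ∎

The next lemma says that a probe does not wander far along a line that can be crossed cheaply. It uses the following consequence of [5].

**Evader fact.** An evader occupies one of $N$ equally spaced points in an interval of length $\Delta$. Sets of forbidden points arrive online, and it must leave each set in turn. There is a randomized evader whose expected movement is $O(\log^3N)(\mathrm{OPT}+\Delta)$ on every fixed sequence.

Indeed, Theorem 1.2 of [5] gives expected cost $O(d\log N)(\mathrm{OPT}+\mathrm{diam})$ for task systems on a tree metric of depth $d$. A randomly shifted dyadic partition embeds the line in such a tree, with depth and expected stretch $O(\log N)$ (compare [1]). Charge $2\Delta$ for staying on a forbidden point, which pays for stepping off it and back.

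**Lemma 6 (Overtaking).** *Put $b=P/\lambda^{10}$, and let $1\le c\le2b$. Let $m$ be a line within distance $2c$ of $z$, and let $F$ be the $(P/3,40c)$-frame at $z$ parallel to $m$. A* shortcut *is a free path of length at most $b$ in $B(z,b)$ that ends strictly beyond $m$, and starts either at $z$ or beyond the long side of $F$ opposite to $m$.*

*Start a probe at $z$, with up within $45^\circ$ of the normal pointing toward $m$. With probability at least $4/5$, by the time it leaves $F$ it has met $m$, or has touched obstacles that exclude every shortcut.*

**Proof.** Put the origin at $z$, and stop the probe at $m\cup\partial F$. By Lemma 4, it stops on the opposite long side with probability at most $1-(40/42)^2<1/10$. If it stops on a short side, its proxy has reached $|x|=P/20$.

Put $Y=P/\lambda^5$, and follow the proxy through three stages:

1. it visits both $x=b$ and $x=-b$;
2. it reaches $|x|=Y$;
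3. it again visits both $x=b$ and $x=-b$.

By optional stopping, the probability that it reaches $|x|=Y$ during stage 1, or $|x|=P/20$ during stage 3, is $O(\lambda^{-5})$.

Suppose that all three stages finish and that a shortcut $\gamma$ exists. By stage 1, $\gamma$ starts below some obstacle $O_1$ of the probe. If $\gamma$ starts at $z$, take the first obstacle. By stage 3, it ends above some obstacle $O_j$. The probe's obstacles $O_1\prec\dots\prec O_j$ include all those of stage 2.

Let $U_i$ be the open set of points in or vertically above the interior of an obstacle reachable from $O_i$ by a $\prec$-chain, including $O_i$ itself. These sets decrease with $i$. By acyclicity, no point below $O_i$ lies in $U_i$. So $\gamma$ starts outside $U_1$ and ends in $U_j$.

Let $\tau_i$ be the last time that $\gamma$ is outside $U_i$. Then $\tau_1\le\dots\le\tau_j$. Moreover, the $x$-coordinate of $\gamma(\tau_i)$ is outside the open horizontal range of $O_i$. Otherwise $\gamma$ would be below $O_i$ at that time, and just afterwards.

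Now consider an evader on a grid of mesh $\eta=D^{-3}$ covering $[-b,b]$. For each obstacle of stage 2, forbid the points of its range that are more than $\eta$ from both ends. Rounding the points $\gamma(\tau_i)$ shows that the offline cost is $O(b)$. It therefore suffices to show that stage 2 is unlikely to finish with such a small offline cost.

Run the online evader with independent coins. Stop when the probe stops, when stage 2 ends, or just before the offline cost exceeds this bound. While the proxy moves on one obstacle, its horizontal distance from the evader is a martingale, up to an error of $2\eta$. The expected final distance is therefore $O(b)$ plus the evader's expected movement, which is $O(\lambda^3b)$. If stage 2 finishes, the distance is at least $Y-2b$. This has probability $O(\lambda^{-2})$. ∎

### 4.2 Stars

For $1\le W\le P$, the *star* $S(z,W,P)$ consists of $\kappa^3$ probes from $z$ in each of the four directions, each cut off at length $\kappa^4P\sqrt W$. We call $W$ its *width* and $P$ its *reach*. Its total length is $\tilde O(P\sqrt W)$.

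**Lemma 7.** *Except with probability $e^{-\sqrt\kappa}$, a star of reach at most $\kappa^2\ell$ has the following properties.*

**(E)** *Let $F\ni z$ be a rectangle whose sides are at least 1, and at most $\kappa W$ and $\kappa P$ respectively. Let $f$ be affine, with $f(z)\ge\kappa^{-1}\max_F|f|>0$. Then some probe reaches $\partial F$ while $f$ stays positive.*

**(T)** *Let $W\le c\le\min(\lambda^{10}W,P/\lambda^{10})$, and let $m$ be a line within distance $c$ of $z$. Suppose that no probe meets $m$ before leaving the $(P/2,50c)$-frame at $z$ parallel to $m$. Consider a free path of length at most $P/\lambda^{10}$ in $B(z,P/\lambda^{10})$ that starts at $z$, or at distance at least $50c$ from $m$ on the side of $z$. Such a path does not get a distance 1 beyond $m$.*

**Proof.** For (E), choose a coordinate axis at an angle of at least $45^\circ$ to the long side, directed so that $f$ is nondecreasing. By Lemmas 4 and 5 and Markov's inequality, each probe in this direction succeeds with probability $\Omega(\kappa^{-2})$, whatever happened before.

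For (T), Lemmas 5 and 6 give each suitable probe probability at least $1/2$ of meeting the line or excluding all such paths.

It suffices to treat $e^{O(\lambda)}$ instances. In (E), enlarge $F$ and lower $f$ slightly. In (T), round $c$ up by at most a tenth, and replace $m$ by a line from a fine net that lies beyond $m$, by less than 1, throughout $B(z,P)$. A union bound finishes the proof. ∎

We also need a fact about a connected polygonal set $G$ and a point $z\notin G$ interior to $\operatorname{conv}G$.

**Lid fact.** There is a supporting line of $\operatorname{conv}G$ that meets every path from $z$ to the exterior of the hull that avoids $G$.

To see this, note that the boundary of the hull, minus $G$, is a union of open segments. Suppose paths from $z$ could first reach the boundary in two different segments. They would contain a cut across the hull that separates $G$, which is impossible.

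**Corollary 8.** *A star with property (E) also satisfies the following.*

**(Capture)** *Let $G$ be a connected polygonal set in a rectangle $F$ with sides between 1 and $\kappa W/2$, $\kappa P/2$ respectively. If $\operatorname{conv}G$ contains the copy of $F$ scaled by $\lambda^{-50}$ and centered at $z$, then some probe meets $G$ before leaving $F$.*

**(Rail)** *Let $W\le b\le\lambda^{10}W$ and $W\le A\le P$. In some $(A,12b)$-frame, let $|x(z)|\le A/100$ and $|y(z)|\le2b$. Suppose that no probe reaches $y\ge b$ before leaving the frame. Then the star contains a connected set through $z$ that joins the sides $x=\pm A$ inside the frame, and has $|y|\le11b$.*

**Proof.** For Capture, apply (E) in a slightly larger rectangle, with $f$ the signed distance from the lid. For Rail, apply (E) to $f=y+3b\pm8bx/A$. A probe with $f>0$ and $y<b$ can leave only through the side $x=\pm A$. ∎

## 5 The Search Algorithm

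Let $w$ be the largest power of two not exceeding $\rho^2$, so that $w\le\ell$. We use the lengths
$$R=\lambda^2w,\quad r_0=\lambda^3w,\quad r_1=\lambda^4w,\quad a=\lambda^6w,\quad H=\lambda^{16}w,\quad H'=\lambda^{17}w .$$
For each $W\in[w,\kappa\ell]$, cover $B(s,3\kappa^2\ell)$ by a grid of squares of side $W$, called $W$*-pixels*.

**Phase 1.** Launch $S(s,W,P)$ for all these $W$ and all $P\in[W,\kappa^2\ell]$. Whenever a launched star meets a $W$-pixel for the first time, choose a point $z$ of the star in that pixel as its *base*. Draw a *level* for $z$, with
$$\Pr[\text{level}\ge P]=\min(1,\kappa W/P)\qquad(W\le P\le\kappa^2\ell).$$
Launch $S(z,W,P)$ for every $P$ from $W$ up to the level. Continue until no new pixel is met. Let $N$ be the union of all these stars.

**Phase 2.** Take each probe of each star $S(z,w,T)$ of Phase 1 that gets a distance $T/2$ from $z$. Draw the axis through $z$ and the first point at that distance. For each power of two $Y\in[w,T]$, cut the $(T,H)$-frame on this axis into tiles of length $\max(w,\lambda^{-20}Y)$ and width $w$. In each tile that meets $N$, choose a point $v\in N$ and launch $S(v,w,Y)$. We call $v$ a *helper* of reach $Y$. These stars create no bases.

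The output is the shortest path to the wall in the set that has been walked.

**Cost.** The stars of one $W$-pixel have expected length $\tilde O(W^{3/2})$, and there are $\tilde O(\ell^2/W^2)$ such pixels. Summing over $W\ge w$ gives $\tilde O(\ell^2/\rho)$. The stars at $s$ cost $\tilde O(\ell^{3/2})$, which is no more. Phase 2 costs $\tilde O(T\sqrt w)$ for each probe of reach $T$, so it adds a polylogarithmic factor. Every star starts on an earlier one. A depth-first order of launching therefore makes the distance walked proportional to their total length.

**Sampling.** With high probability the following also holds.

**(S)** *For $P\le\kappa^2\ell$, if a rectangle meets at least $P/(\lambda^{50}W)$ reached $W$-pixels, then some base of a $W$-pixel within distance $3W$ of the rectangle has level at least $P$.*

Indeed, enlarge the rectangle by less than $W$ to one of $e^{O(\lambda)}$ fixed rectangles. Each pixel draws its level after it is reached. So the probability that the first $\lceil P/(\lambda^{50}W)\rceil$ such pixels all fail is at most $e^{-\lambda^{50}}$.

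With probability at least $1/2$, the cost is $\tilde O(\ell^2/\rho)$, property (S) holds, and all stars satisfy (E) and (T). We assume this, and $L\le\ell$, throughout Section 6, which is purely geometric.

## 6 Analysis of the Search

### 6.1 Unreached regions are convex

Let $Q$ be a component of the set of points interior to $B(s,2\kappa^2\ell)$ whose distance from $N$ exceeds $R/10$. Take the points of $Q\cap B(s,\kappa^2\ell)$ whose distance from $N$ exceeds $R$. If there are any, their closed convex hull is a *void*. A point interior to $B(s,\kappa^2\ell)$ that is interior to no void is within $R$ of $N$.

**Lemma 9.** *Every void $K$ is at distance at least $3R/4$ from $N$. The $R/2$-neighborhoods of different voids are disjoint.*

**Proof.** We show that no $v\in N$ has $B(v,R/10)\subset\operatorname{conv}Q$. The first claim follows, since the closure of $\operatorname{conv}Q$ contains the $0.9R$-neighborhood of $K$. The $R/2$-neighborhood of $K$ then lies in $Q$, which gives the second.

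Suppose that $v$ exists. Choose a connected polygonal $G\subset Q$ whose hull contains $B(v,R/11)$. Let $f$ be the signed distance from the lid for $v$. Let $\Omega\subset\operatorname{conv}G$ be the component of $\{f>0\}\setminus G$ containing $v$. Let $z_0$ maximize $f$ on $N\cap\Omega$, with value $h\ge R/11$.

For $0\le j\le\lambda$, let $C_j$ consist of the points reachable from $z_0$ by steps of length at most $R/10$ within $N\cap\{f\ge h-5jw\}$. No step crosses $G$. So $C_j\subset\Omega$, and $C_j$ lies in the slab $h-5jw\le f\le h$. Put $d_j=R+\operatorname{diam}C_j$. For some $j<\lambda$ we have $d_{j+1}\le2d_j$.

The set $C_j$ meets at least $d_j/(2R)$ $w$-pixels. Apply (S) to its bounding rectangle parallel to the slab. We get a base $z$ of level at least $d_j/\lambda$ within $3w$ of that rectangle. It is within $R/10$ of $C_j$ and has $f(z)\ge h-5jw-3w$, so $z\in C_{j+1}$.

By (E), some probe from $z$ leaves the $(3d_j,R)$-frame at $z$ parallel to the slab, while keeping $f>h-5(j+1)w$. This probe lies in $C_{j+1}$. But $C_{j+1}$ is too short and too thin to reach the boundary of that frame. ∎

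### 6.2 Rerouting the shortest path

Let $\gamma$ be a shortest path to the wall, extended by a straight segment that ends $10H$ beyond it. Its length is at most $\ell'=\lambda^{17}\ell$.

By (T), the star $S(s,\ell',\lambda^{11}\ell')$ gets $3w$ beyond the wall. There the probes are straight, so Phase 1 spreads from each $w$-pixel to its neighbors. In particular, the end of $\gamma$ is within $2w$ of a base and lies in no void.

Follow $\gamma$ from $s$. When it enters the interior of a void $K$ at a point $p$, let $p'$ be its last point in $K$. The chord $pp'$ cuts $K$ into two parts, one possibly degenerate. Replace $\gamma[p,p']$ by the boundary *arc* of the part with smaller area, and continue from $p'$.

**Lemma 10.** *The arcs have total length $O(\lambda^{15}\ell')$.*

**Proof.** For each arc, choose a power of two $X$ so that its length lies in $[\lambda^{13}X,2\lambda^{13}X)$. Call the arc *long* if $X\ge R$ and $X$ is at least the length it replaces. The path meets at most $1+\ell'/R$ voids, so the other arcs have total length $O(\lambda^{13}\ell')$.

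Consider a long arc. A convex subset of $K$ with half its area has at least a quarter of its diameter. So both parts of $K$ contain points at distance $\Omega(\lambda^{13}X)$ from the chord. Join two such points by an axis, with origin on the chord. Then $K$ contains the segment $|x|\le Y$ of the axis, where $Y=\Omega(\lambda^{13}X)$. The points $p,p'$ lie on opposite closed sides of the axis. By Lemma 9, no probe of Phase 1 meets the lines $y=\pm R/2$ in the range $|x|\le Y$.

If $X>\ell'$, this contradicts (T) for $S(s,\ell',\lambda^{11}\ell')$, because $\gamma$ runs from $s$ across one of these lines to the axis. So $X\le\ell'$, and the rest of the argument takes place well inside $B(s,\kappa^2\ell)$.

Let $h(x)$ be the height of the upper boundary of $K$. By concavity, $h(0)/2\le h(x)\le3h(0)/2$ for $|x|\le Y/2$. Since $p,p'\in\partial K$, we have $h(0)\le2X$. Put $c=h(0)+R$.

For $|x|\le X$, the point $(x,h(x)+R/2)$ lies in no void, so it is within $R$ of a point of $N$. By Lemma 9 that point has $c/5\le y\le3c/2$. Apply (S) with $c/100<W\le c/50$. We obtain a base of level at least $\lambda^{12}X$, within $O(X)$ of the origin, with $3R/4\le y\le2c$. Now apply (T) to its star and the line $y=R/2$. Every point of $\gamma$ within path distance $X$ of $p$ has $y\lesssim c$.

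The same argument applies below the axis. Let $c$ now be the larger of the two values. Cut $\gamma$ into pieces of length $X$, and let $g$ be the first point of the piece containing $p$. The $R/2$-neighborhood of $K$ contains a disc of radius $c/4$ within distance $O(c)$ of $g$. These neighborhoods are disjoint. So each piece accounts for $O(1)$ long arcs with the given $X$ in each dyadic range of $c$, and for $O(\lambda)$ in all.

The long arcs with a given $X$ thus have total length $O(\lambda^{14}\ell')$. There are at most $\lambda$ values of $X$. ∎

Let $\Gamma$ be the rerouted curve, traversed at unit speed. Just before and just after each arc, let it *pause* for a time equal to the length of the arc plus the length replaced. Its total duration is at most $\lambda^{33}\ell$, and each of its points is within $R$ of $N$. The curve $\Gamma$ need not be free.

### 6.3 Fences and anchors

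In what follows, $p$ is a point of $\Gamma$, $r\in\{r_0,r_1\}$, and $H\le P\le\kappa\ell$.

An $r$*-fence of length* $P$ at $p$ consists of an axis through $p$ and a star $S(z,w,P)$ of Phase 1 such that:

- $|z-p|\le P/\lambda^{11}$ and $-2r\le y(z)<r$;
- no probe reaches $y=r$ before leaving the $(P,200r)$-frame at $p$.

By Corollary 8, the star contains a *rail*: a connected set through $z$ joining $x=-P$ to $x=P$, with $|y|\le11r$.

An $r$*-anchor of size* $P$ at $p$ is a connected set $G$ such that:

- $G$ is contained in at most two stars of Phase 1, of width $w$ and reach at most $P$;
- $G$ lies in a $(2P,2H)$-frame at $p$, and $\operatorname{conv}G\supset B(p,r)$;
- if $P>H$, then $G$ contains a *spine*, a path from $x=-P/2$ to $x=P/2$ with $|y|\le200r$.

**Lemma 11 (Fence or anchor).** *At $p$ there is an $r$-anchor of size at most $P$ or an $r$-fence of length $P$. If $p=s$, we may require the anchor to contain $s$, and the fence to have $z=s$.*

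**Proof.** We double $P$, starting from $H$, until an anchor appears. After $j$ doublings, we maintain that $z$ is within $\delta_j=2r+5jw\le3r$ of the line $y=r$.

For $P=H$, take a base $z$ within $R+2w$ of $p$. Stop the probes of $S(z,w,H)$ when they leave a $(2H,2H)$-frame at $p$. If the result is not an anchor, it lies strictly on the side of $p$ of some tangent line to $B(p,r)$. This line defines a fence.

Now suppose we have a fence of length $P/2$, with base $z$ and rail $A$. By (E), one of its probes reaches an end of its frame while keeping $r-\delta_j-w<y<r$. Apply (S) to the portion within horizontal distance $P/(4\lambda^{11})$ of $z$. We get a base $z'$ of level at least $P$, with
$$|z'-p|\le P/\lambda^{11},\qquad |y(z')|\le\delta_j-r+4w .$$

Let $S'$ be the star $S(z',w,P)$, stopped on leaving the $(2P,2H)$-frame. If $S'$ meets $A$, put $G=S'\cup A$. Otherwise put $G=S'$. In the second case, $A$ prevents the probes from reaching one of the lines $y=\pm12r$ before they leave the $(P/2,144r)$-frame. So Rail gives a spine. In both cases $G$ has a spine with $|y|\le132r$.

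If $G$ is not an anchor, it lies strictly on the side of $p$ of a tangent line to $B(p,r)$. The spine forces this line to make an angle $O(r/P)$ with the old axis. So the new $(P,200r)$-frame lies in the $(2P,2H)$-frame, and $z'$ is within $\delta_j+5w$ of the line. This is the required fence.

If $p=s$, use $z=z'=s$ throughout. ∎

**Lemma 12 (Fences do not cross).** *Suppose that $p$ has an $r$-fence of length $P$ and no $r$-anchor of size at most $P$. Suppose that another fence has length $P'\le P$, and the middle half of its axis passes within $H$ of $p$. Then the angle $\theta$ between the axes satisfies $\sin\theta\le10H/P'$.*

**Proof.** Otherwise, in the coordinates of the first fence, the second rail contains a path from $y=-H$ to $y=H$ with $|y|\le H$ and $|x|\le P/2$. This path meets the first rail. Their union is an $r$-anchor of size $P$. ∎

Although $\Gamma$ is not free, it respects fences. This is the reason for choosing arcs by area, and for the pauses.

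**Lemma 13.** *Consider an $r$-fence of length $P$ at $p=\Gamma(\tau)$, and orient $y$ in either way.*

*(a) If an arc lies in $B(p,P/100)$ and its ends have $y\le b$, where $b\ge150r$, then the whole arc has $y\le10b$.*

*(b) Within time $P/\lambda^{11}$ of $\tau$, the curve $\Gamma$ does not visit both $y>1500r$ and $y<-1500r$.*

**Proof.** A void is convex and misses the rail. So its part in the strip $|x|\le P$ lies in $y\le11r$ or in $y\ge-11r$.

(a) Only the second case matters. Suppose the arc has a point $o$ at height $h>10b$. The set $K\cap\{y>b\}$ is convex and misses the chord, so it lies in the smaller part of $K$.

If $K$ lies in the strip, contract it about $o$ by the factor $(h-b)/(h+11r)>0.89$. The image lies in $y\ge b$. So the smaller part has more than half the area, which is impossible.

Otherwise, join $o$ to a point of $K$ with $|x|=P$. The point one tenth of the way along has $y>b$ and lies outside $B(p,P/100)$. But this disc contains the smaller part.

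(b) Put $X=P/\lambda^{11}$. Suppose that during the time window $\Gamma$ moves along an arc whose pauses exceed $2X$. Then it stays on the boundary of one void throughout the window, and the opening remark applies.

Otherwise, the window is covered by the rerouting of a subpath of $\gamma$ of length $O(X)$, with arcs of length $O(X)$. By (T) with $c=3r$, this subpath does not visit both $y>150r$ and $y<-150r$. Now apply (a). ∎

**Corollary 14.** *Let $q=\Gamma(\tau)$ be within $H$ of the middle half of the axis of a fence of length $T$. Measure heights from that axis. Suppose that within time $T/\lambda^{17}$ of $\tau$, the curve is both $2000r$ higher and $2000r$ lower than $q$. Then $q$ has an $r$-anchor of size at most $T$.*

**Proof.** Otherwise $q$ has an $r$-fence of length $T$. By Lemma 12, its axis changes height by at most $w$ over a distance $T/\lambda^{17}$. This contradicts Lemma 13(b). ∎

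### 6.4 Joining anchors

Two sets are *joined at scale* $T$ if they lie in a connected subset of the walked set of total length $\tilde O(\rho T)$.

In this subsection, fix an $r_1$-fence of length $T$, the *guide*, with rail $A$. Fix also a stretch of $\Gamma$ that contains the guide's center, lasts at most $2T/\lambda^{18}$, and stays within $a$ of its axis. Heights $y$ are measured from this axis.

The probes forming $A$ determine the axis up to an angle $O(r_1/T)$. So Phase 2 guarantees the following.

**(H)** *For each point of the stretch and each power of two $Y\in[w,T]$, there is a helper of reach $Y$ that differs from it by at most $R+3w$ in height, and by at most $R+3w+2\lambda^{-20}Y$ along the axis.*

Let $p$ be on the stretch, and measure $x$ from $p$. A connected set is $Y$*-wide* at $(p,r)$ if:

- it lies in $|x|\le\lambda^{20}Y$, $|y|\le H'$;
- it has a point with $x\ge Y$ and a point with $x\le-Y$;
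- its hull contains $B(p,r)$.

By convexity, the hull then contains the discs of radius $0.9r$ about all points $(x,y(p))$ with $|x|\le\lambda^{-15}Y$. Capture therefore gives:

**(C)** *A $Y$-wide set is met, inside its bounding rectangle, by every star of width $w$ and reach at least $Y$ whose center has $|x|\le\lambda^{-16}Y+r/10$ and $|y-y(p)|\le r/2$.*

**Lemma 15 (Widening).** *An $r$-anchor $G$ of size $P\le2T$, at a point $p$ of the stretch, is joined at scale $T$ to a set that is $T/2$-wide at $(p,r)$.*

**Proof.** Suppose first that $G$ leaves $|y|\le H'$. Then $P>H$, and the angle $\theta$ between its axis and the guide satisfies $P\sin\theta\ge H'/4$. Its spine therefore contains a path across the strip $|y|\le H$ with $|x|\lesssim T/\lambda$. This path meets $A$, and their union is $T/2$-wide.

Now let $G$ lie in $|y|\le H'$. If $P\le\lambda H'$, it is $r$-wide. If $P>\lambda H'$, its spine makes it $P/4$-wide. It suffices to show how to enlarge a $Y$-wide set with $r\le Y\le T/4$.

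Take the helper of reach $2Y$ near $p$ given by (H). By (C), one of its probes meets the set. Add this probe up to the meeting point.

If some probe of the helper meets $A$ before leaving the rectangle $|x|\le2Y$, $|y|\le24a$, add that portion and $A$. The set is now $T/2$-wide.

Otherwise, inside that rectangle, $A$ keeps the probes from one of the lines $y=\pm2a$. Then Rail supplies a connected set through the helper from $x=-2Y$ to $x=2Y$, with $|y|\le22a$. Adding it makes the set $2Y$-wide.

At most $\lambda$ stars are used, each of reach at most $T$. ∎

**Lemma 16 (Ladder).** *Any two $r_1$-anchors of size at most $2T$, one at each end of the stretch, are joined at scale $T$.*

**Proof.** Choose points $q_0,\dots,q_M$ of the stretch, where $q_0,q_M$ are its ends and $M\le2a/R+1$. Their heights should be monotone, and consecutive heights should differ by at most $R$. Let $v_j$ be the helper of reach $T$ near $q_j$.

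Widen the two given anchors by Lemma 15. By (C), they meet the stars of $v_0$ and $v_M$ respectively. It remains to join the stars of $v_j$ and $v_{j+1}$ for each $j$.

If the height of $q_j$ is within $r_1/4$ of the height of an end, both stars meet that end's widened anchor.

Otherwise the stretch passes $r_1/4>2000r_0$ above and below $q_j$. By Corollary 14, $q_j$ has an $r_0$-anchor of size at most $T$. Widen it. Since $2R+3w\le r_0/2$, both stars meet the result.

The number of sets used is polylogarithmic. ∎

Small anchors need no guide. Suppose two $r_1$-anchors have size at most $\lambda^{18}w$ and centers at most $w$ apart. By Capture, both are met by the star of a nearby base. We call this a *direct join*.

### 6.5 The path to the wall

Let $\sigma(\tau)$ be the least size of an $r_1$-anchor at $\Gamma(\tau)$, or $\infty$ if there is none. Let $G(\tau)$ be an anchor of that size. At the end of $\Gamma$, the star of a nearby base contains a straight cross. So $\sigma=H$ there, and the anchor lies beyond the wall.

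Put $T_0=\lambda^{55}\ell$.

**Lemma 17 (Starting).** *At scale $T_0$, the point $s$ is joined either to a point beyond the wall, or to some $G(\tau_0)$ with $\sigma(\tau_0)\le T_0$.*

**Proof.** Apply Lemma 11 at $s$, with $r=r_1$ and $P=T_0$.

Suppose it gives an anchor that contains $s$, and let $P$ be the least size of such an anchor. If $P=H$, this anchor is directly joined to $G(0)$. Otherwise there is a fence of length $P/2$ at $s$, and Lemma 16 applies to the stretch consisting of $s$ alone.

Suppose instead that it gives a fence with $z=s$. Its rail $A$ contains $s$. If $\Gamma$ never reaches $|y|=a$, then $A$ passes within $2a$ of the end of $\Gamma$, which is $10H$ beyond the wall.

Otherwise, take the stretch up to the first time that $|y|=a$, say $y=a$. By Lemma 13(a), $\gamma$ reaches height at least $a/10$. By (T), some probe of the fence's star reaches $y=a/20$ while $|x|\le T_0/2$ and $|y|\le3a$. Let $p=\Gamma(\tau_0)$ be a point of the stretch at height $a/100$. This probe and $A$ form a set that contains $s$ and is $T_0/2$-wide at $(p,r_1)$.

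By Corollary 14, $\sigma(\tau_0)\le T_0$. Widen $G(\tau_0)$. By (C), the star of a helper near $p$ meets both wide sets. ∎

Assume the second outcome. Consider only times in $\tau_0+w\mathbb Z$, adding a final pause to make the end time one of them. Let $\tau_{i+1}$ be the first such time $\tau>\tau_i$ with
$$\sigma(\tau)\le\lambda^{18}(\tau-\tau_i).$$
The end time always qualifies, so the sequence finishes there.

**Lemma 18 (One step).** *Let $\tau<\tau'$ be consecutive times of this sequence, and put $X=\tau'-\tau$. Then $G(\tau)$ and $G(\tau')$ are joined at scale $\sigma(\tau)+\lambda^{18}X$.*

**Proof.** First let $X=w$. If $\sigma(\tau)\le\lambda^{18}w$, use a direct join. Otherwise use Lemma 16, guided by a fence of length $\sigma(\tau)/2$ at $\Gamma(\tau)$.

Now let $X>w$. For every multiple $u$ of $w$ with $0<u<X$, we have $\sigma(\tau+u)>\lambda^{18}u$. So for each power of two $U\in[w,X)$, there is an $r_1$-fence of length $\lambda^{18}U$ at $\Gamma(\tau+U)$. Let $m_U$ be its axis.

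From time $\tau+U$ to time $\min(\tau+2U,\tau')$, the curve stays within $10^4r_1$ of $m_U$. Otherwise, choose a multiple $u\ge U$ of $w$ at which it is about halfway out. Corollary 14 would give $\sigma(\tau+u)\le\lambda^{18}U$, a contradiction.

By Lemma 12, the angle between $m_U$ and $m_{2U}$ is $O(H/(\lambda^{18}U))=O(w/U)$. Let $U^*$ be the largest $U$. Summing a geometric series, the angle between $m_U$ and $m_{U^*}$ is also $O(w/U)$. So in each of the time ranges above, the distance of $\Gamma$ from $m_{U^*}$ changes by $O(r_1)$. Hence all of $\Gamma[\tau,\tau']$ is within $O(\lambda r_1)$ of $m_{U^*}$.

Put $T=\lambda^{18}U^*\ge\lambda^{18}X/2$. Then $\sigma(\tau')\le2T$. If also $\sigma(\tau)\le2T$, apply Lemma 16 with the guide $m_{U^*}$, noting that $\lambda r_1\ll a$.

Otherwise, take a fence of length $\sigma(\tau)/2$ at $\Gamma(\tau)$. By Lemma 12, it makes an angle $O(w/X)$ with $m_{U^*}$. So the stretch is within $O(\lambda r_1)$ of its axis too. Apply Lemma 16 with this guide. ∎

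We have $\sigma(\tau_0)\le T_0$ and $\sigma(\tau_{i+1})\le\lambda^{18}(\tau_{i+1}-\tau_i)$. The scales in Lemmas 17 and 18 therefore sum to $O(T_0+\lambda^{18}\cdot\lambda^{33}\ell)=\tilde O(\ell)$. So $s$ is connected to a point beyond the wall by a walked set of length $\tilde O(\rho\ell)$. We have proved the following.

**Proposition 19.** *Against any adaptive adversary, with probability at least $1/2$, the search costs $\tilde O(\ell^2/\rho)$ and, if $L\le\ell$, finds a path to the wall of length $\tilde O(\rho\ell)$.*

## 7 The Deterministic $k$-Trip Algorithm

**Proof of Theorem 1.** Consider the following game. The robot names a rational segment to walk from its present position. The adversary names the first new obstacle touched on it, or none, consistently with the model and its earlier answers. The robot wins if, after finitely many moves and within the cost bound of Proposition 19, one of two things happens:

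- it has walked a set containing a path of the required length; or
- the revealed obstacles force $L>\ell$.

A win for the robot occurs at a finite time. By the Gale–Stewart theorem [13], one of the players therefore has a winning strategy.

Our search can be played in this game. Choose bases and helpers at rational points, and round the ends of walked segments slightly outward. There are only countably many positions, so every strategy of the adversary is an adaptive adversary in the sense of Proposition 19. The scene is the set of obstacles it reveals. The search beats it with probability at least $1/2$, so it is not a winning strategy. Hence the robot has a winning strategy. ∎

**Proof of Theorem 2.** For $K=1,2,4,\dots$, the robot searches at the start of trip $2K-1$, when it is at $s$. It tries the powers of two $\ell\ge n$ in increasing order, with $\rho=\max(1,\sqrt{\ell/K})$. It stops when it finds a path of the length promised by Theorem 1, which happens for some $\ell<2L$. It uses this path through trip $4K-2$.

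The searches cost $\tilde O(L\sqrt{LK})$. The $2K$ trips cost $\tilde O(L\sqrt{LK}+KL)$. Sum over $K\le k$ and divide by $kL$. ∎

## 8 Modification for Point-to-Point Navigation

Now let the obstacles lie in the interior of a known square room of side $n$. Let $s$ and $t$ be free points of the room, at shortest path distance $L$. Here $\tilde O$ hides powers of $\log n$.

**Theorem 20.** *There is a deterministic strategy for which trips $2,\dots,k$ between $s$ and $t$ have total length $\tilde O\big((L+n)^{3/2}\sqrt k\big)$, for every $k\le L+n$. If $t$ is on the boundary of the room, the bound includes the first trip.*

**Proof.** By Lemma 5, a probe from any point leaves the room at expected cost $\tilde O(n^{3/2})$. The game argument makes this deterministic. The robot finds such an exit from $s$ on its first trip.

If $t$ is on the boundary, it then walks round to $t$. Otherwise it reaches $t$ by following the segment $st$ and rounding each obstacle [10], at cost $O(n^2)$, and finds an exit from $t$ on its second trip. From then on it can move between $s$ and $t$ at cost $\tilde O(n^{3/2})$, which is within every search budget.

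Run the search with $\ell\ge n$, launching from $t$ the same stars as from $s$. Let $\gamma$ be a shortest path from $s$ to $t$, with no extension. Both its ends lie in $N$.

There is no fence of length $\lambda^{20}\ell$ at $s$ or $t$, because a short segment crossing its axis outside the room would contradict (T). By Lemma 11, each of $s$ and $t$ is contained in an anchor of size at most $\lambda^{20}\ell$. These are joined to the smallest anchors at those points as in the first case of Lemma 17.

End the sequence $\tau_i$ at the end time of $\Gamma$. In the last step $\sigma(\tau')$ may exceed $\lambda^{18}X$. In that case, apply the argument of Lemma 18 with the guide at whichever end has the larger $\sigma$. This adds $\tilde O(\rho\ell)$ to the length of the path. The rest of Sections 6 and 7 is unchanged. ∎

## 9 Conclusion and Open Problems

The square-root improvement with experience does not depend on the obstacles being aligned. Convexity and a minimum thickness suffice, up to logarithmic factors, when the problem is measured by $L$. The role of the fence-tree is played by fences in all directions and at all scales, which the probes discover without being told where to look.

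Several questions remain.

- Our guarantee is cumulative. Can each individual trip $i$ have ratio $\tilde O(\sqrt{L/i})$? The conversion in [6] needs every part of the search to be reachable by a short path, and our search lacks that property.
- Theorem 20 does not cover the first trip to an interior point.
- Theorem 3 concerns deterministic strategies only. What is the best randomized rate, in terms of $L$ and $k$, when the scene is fixed in advance?
- Is there an efficient deterministic version of the search, and can the logarithms be removed?

## References

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[2] S. Ben-David, A. Borodin, R. Karp, G. Tardos and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica* 11, 1994.

[3] P. Berman and M. Karpinski. Randomized navigation to a wall through convex obstacles. Report 85118, University of Bonn, 1994.

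[4] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén and M. Saks. Randomized robot navigation algorithms. *SODA*, 1996.

[5] S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SODA*, 2019. arXiv:1807.04404.

[6] A. Blum and P. Chalasani. An online algorithm for improving performance in navigation. *SIAM J. Comput.* 29, 2000. Preliminary version in *FOCS*, 1993.

[7] A. Blum, P. Raghavan and B. Schieber. Navigating in unfamiliar geometric terrain. *SIAM J. Comput.* 26, 1997.

[8] L. Guibas and F. Yao. On translating a set of rectangles. *STOC*, 1980.

[9] R. Kenyon and S. Sheffield. Dimers, tilings and trees. *J. Combin. Theory Ser. B* 92, 2004.

[10] V. Lumelsky and A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica* 2, 1987.

[11] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoret. Comput. Sci.* 84, 1991.

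[12] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Comm. ACM* 33, 1990.

[13] D. Gale and F. M. Stewart. Infinite games with perfect information. *Ann. of Math. Studies* 28, 1953.
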